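\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\h{{\bf h}}
\def\g{{\bf g}}
\def\u{{\bf u}}
\def\e{{\bf e}}
\def\p{{\bf p}}
\def\q{{\bf q}}
\def\m{{\bf m}}
\def\bx{\bar{{\bf x}}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mS{{\mathbb S}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cF{{\mathcal F}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\dist{{\rm dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{How much the \emph{stationarized} fully lifted large deviation dual can certify}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

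The large deviation interpolation of \cite{S} concerns a local entropy of a \emph{bilinearly indexed random process} (blirp), in which local partition functions are raised to a power $p$ and summed over references. Under a stationarity and concentration hypothesis, it identifies this free energy with a stationary value of a decoupled dual. We study what the dual implies without that hypothesis. As in \cite{S}, the first lifting exponent is one, and we take the others to be bounded.

For $0<p<1$ we attach to every rotation invariant model a \emph{twin}, whose dual agrees asymptotically with the original one on all lifting levels at once. The two free energies can differ, even in proportional dimensions, so the limiting dual does not determine the free energy. We also prove a lower bound that uses only the first level and holds whenever the first level limit is differentiable. The twin attains this bound when the squared inverse temperature tends to infinity more slowly than the dimension. In that regime no number of further levels can improve it. Finally, we consider binary and spherical local entropies with linear coupling to the reference, a binary second index set, and small constraint density. For $p>1$ the stationarity system has no solution on any level. For $p<1$ every solution gives a wrong value.

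\vspace*{0.25in} \noindent {\bf Index Terms: Random processes; lifting; stationarization; local entropy; optimal bounds}.

\section{Introduction}
\label{sec:intro}

Gaussian comparisons replace a random optimization problem by a simpler, decoupled one. Gordon's inequalities \cite{Gordon} and Guerra's interpolation \cite{Guerra} give one-sided bounds, and showing that such a bound is exact takes a separate argument \cite{Tal06}. For the bilinear process $\y^TG\x$, Stojnic introduced a fully lifted interpolation \cite{Sfl} and a stationarized version of it \cite{Ssfl}. The papers \cite{Sld,S} add a sum over reference configurations, in which each local partition function enters with an exponent $p$. This covers the local entropies of Baldassi et al.\ \cite{Bald15,Bald16}, and it is applied to the binary perceptron in \cite{Sabp}. The main conclusions of \cite{S} are conditional. Its Theorem 3 and Corollary 1 give an equality under a ``complete frame'', which requires stationarity in all lifting parameters and concentration of overlaps. Its Corollary 2 gives a lower bound under a ``modulo-$\m$ frame''. The proof of Theorem 3 also points to rotation invariance and to the linear coupling $\bx^T\x$ as a favorable setting.

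Much has since been proved without such hypotheses. Following the one-sided bound of \cite{Mourrat}, the free energies of nonconvex multi-species models \cite{CIM,BM} and of Ising and spherical perceptrons \cite{OAI,CM} have been identified. Fractional moments of mixed spin glass partition functions are computed in \cite{CGKLM}. These results concern product or spherical measures and have no reference sum. They may suggest that the frames of \cite{S} can be removed as well. We show that they cannot, and we find what survives.

Below, $G$ is an $m\times n$ Gaussian matrix, $b$ is the effective inverse temperature, and free energies are normalized by $b^2$. The usual proportional regime is $b^2\asymp m\asymp n$. The first lifting exponent is $\m_1=1$, as in Theorem 3 of \cite{S} and in \cite{Sabp}. The remaining exponents are bounded, but they need not be ordered or positive.
\begin{itemize}
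\item \emph{A lower bound.} For $0<p\leq 1$, $b\to\infty$, and arbitrary sets of unit vectors, the free energy is at least a two-scalar max-min $\underline{\xi}$ built from the first level of the dual. We assume that its ingredients converge and that the first level limit is differentiable (Theorem \ref{thm:lower}). The inequality runs opposite to Guerra's.
\item \emph{Its optimality.} For $0<p<1$, every rotation invariant model has a twin with asymptotically the same dual on all levels. Under the same assumptions its free energy is at most $\underline{\xi}+b^2/(4n)+o(1)$ (Theorem \ref{thm:twin}). For $1\ll b^2\ll n$, the best lower bound that follows from the limiting dual is therefore exactly $\underline{\xi}$.
\item \emph{Linear coupling.} Take the cube or the sphere with coupling $\bx^T\x$, binary $\y$, and small $m/n$. For each fixed $p\neq 1$, no stationary point on any level gives the free energy (Theorem \ref{thm:stat}). For $p<1$ and $1\ll m\ll n$, the twins of this model fill a whole interval of values (Theorem \ref{thm:interval}). The ratio of its endpoints can approach $1/p$, which is the largest ratio possible in the class of Corollary \ref{cor:factor}.
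\end{itemize}

Several tools are borrowed. The interpolation in Section \ref{sec:first} adapts Neeman's multidimensional version \cite{Neeman} of Borell's noise stability theorem \cite{Borell85}; see also \cite{MN,Eldan}. Neeman's theorem needs nonnegative correlations, and we dispense with them through Talagrand's positivity principle in Panchenko's uniform form \cite{Pan07}. The twins are assembled from random energy models \cite{Derrida} and stable weights \cite{Ruelle}. The gaps in Section \ref{sec:stat} are the deficits in the Gaussian hypercontractive and reverse hypercontractive inequalities \cite{Gross,Borell82}. We know of no earlier construction of models that share the dual of \cite{S} and have different free energies.

Section \ref{sec:first} treats the first level of lifting and Section \ref{sec:rth} an arbitrary level $r$. Section \ref{sec:stat} is devoted to stationarization.

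\section{A reversed comparison -- first level of lifting}
\label{sec:first}

\subsection{The primal and the dual}
\label{sec:setup}

Fix $p>0$. A \emph{model} consists of a finite measure $\pi$ on a set of references $\bx$ and finite measures $\mu_{\bx}$ on the unit sphere $\mS^{n-1}$, $n\geq 2$. We set
\begin{equation}\label{eq:F}
\cF(\varphi)=\frac1p\log\int\Big(\int e^{\varphi(\x)}d\mu_{\bx}(\x)\Big)^p d\pi(\bx),\qquad L(\h)=\cF(\h^T\x),
\end{equation}
and require $\cF(0)$ to be finite. The functional $\cF$ is monotone and commutes with adding constants. Given $\varphi$, one can draw a reference with probability proportional to $(\int e^\varphi d\mu_{\bx})^pd\pi$, and then a configuration with probability proportional to $e^\varphi d\mu_{\bx}$. As in \cite{S}, $\gamma_{22}$ is the law of two configurations with a common reference, and $\gamma_{21}$ is the law of two configurations with independent references. Their overlap is $R=\x^T\x'$.

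Let $\cY\subset\mS^{m-1}$ be finite, let $s\neq0$ and $\beta>0$, and put
\[
b=|s|\beta,\qquad V(\z)=\frac sb\log\Big(\frac1{|\cY|}\sum_{\y\in\cY}e^{\beta\y^T\z}\Big),\qquad V_u(\z)=\log\mE e^{bV(\z+\sqrt{1-u}\,\g)} .
\]
The function $V$ is $1$-Lipschitz. Inside expectations, $G,\h,\g,g,g'$ are independent and have independent standard normal entries. The \emph{primal} is
\begin{equation}\label{eq:primal}
\xi=b^{-2}\,\mE\cF\big(bV(G\x)\big).
\end{equation}

For $r\geq 1$, let $1\geq\p_1\geq\dots\geq\p_r\geq\p_{r+1}=0$, let $\q$ be ordered in the same way, and let $\m_2,\dots,\m_r$ be real. Write $\theta_1=1$, $\theta_k=p\m_k$ for $2\leq k\leq r$, and $\theta_{r+1}=0$. For a Lipschitz function $F$, define $\cN_\q[F]=F_{r+1}(0)$, where $F_1=F$ and
\[
F_k(\h)=\theta_k^{-1}\log\mE_{\g}\exp\big(\theta_kF_{k-1}(\h+\sqrt{\q_{k-1}-\q_k}\,\g)\big),\qquad 2\leq k\leq r+1 .
\]
When $\theta_k=0$ this is the plain expectation. The \emph{dual} on level $r$ is
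\begin{equation}\label{eq:dual}
\cD_r(\p,\q,\m)=\frac{\cN_\q[L(b\,\cdot)]}{b^2}+\frac{\cN_\p[V_{\p_1}]}{b^2}-\frac{\q_1}2+\frac12\sum_{k=1}^r(\theta_k-\theta_{k+1})\p_k\q_k .
\end{equation}
The models of \cite{S} are the \emph{finite} ones, with $\pi$ the counting measure on $\bar{\cX}$ and $\mu_{\bx}=\sum_{\x\in\cX}e^{s\beta f_{\bx}(\x)}\delta_\x$. For them, $\xi$ and $\cD_r$ are the quantities $\psi_S(\cdot,1)$ and $\psi_1(\cdot,0)$ of Corollary 1 in \cite{S}, taken at $\m_1=1$ and multiplied by $|s|\sqrt n/b^2$. Our factor $1/|\cY|$ shifts both by the same constant.

Two sequences of models, indexed by $n$ and sharing $p,s,\beta,\cY$, are called \emph{twins} if, for every fixed $M$,
\begin{equation}\label{eq:twins}
\sup_{r\geq1}\ \sup_{\p,\q}\ \sup_{|\m_2|,\dots,|\m_r|\leq M}\big|\cD_r(\p,\q,\m)-\tilde{\cD}_r(\p,\q,\m)\big|\longrightarrow0 .
\end{equation}
On the first level, the only term of (\ref{eq:dual}) that depends on the model is $\lambda_n(\sqrt{\q_1})$, where
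\[
\lambda_n(\sigma)=b^{-2}\,\mE L(b\sigma\h),\qquad 0\leq\sigma\leq1 .
\]
Both $L$ and $\lambda_n$ are convex by H\"older's inequality.

General measures are only a convenience. For every model and every $\delta>0$ there is a finite model with
\begin{equation}\label{eq:finite}
|\cF(\varphi)-\cF_{\rm fin}(\varphi)|\leq\delta\,(1+{\rm Lip}(\varphi))\quad\mbox{for all Lipschitz }\varphi .
\end{equation}
To see this, push every $\mu_{\bx}$ to a finite $\delta$-net, which costs $\delta\,{\rm Lip}(\varphi)$. Discard the points that are almost never charged, and normalize the $\mu_{\bx}$ by moving their masses into $\pi$. With $w=e^\varphi$, one has $e^{p\cF}=\int(\mu^Tw)^pd\pi$. This is homogeneous in $w$, and it is continuous and positive on the compact set $\{w\geq0:\max_iw_i=1\}$. Rounding each $\mu$ to one of finitely many strictly positive vectors changes it by an arbitrarily small relative amount. The weights of $\pi$ can then be absorbed into $f_{\bx}$.

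\subsection{Differentiating along a Brownian interpolation}
\label{sec:derivative}

We use the following published result.

\vspace{.05in}
\noindent\textbf{Positivity principle} (\cite{Pan07}, Theorem 1). \emph{For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. On the unit sphere of any dimension there is a random field $P$, which is a mixture of centered Gaussian fields of variance at most $2C_\epsilon$, such that for every probability measure $\nu$ the probability measure $\nu_P\propto e^Pd\nu$ satisfies $\mE\,\nu_P^{\otimes2}\{R\leq-\epsilon\}\leq\epsilon$.}
\vspace{.05in}

Let $\Phi$ be the standard normal distribution function, and let $\cB\subset\mR^m$ be closed with $\Phi(-t)\leq\mP(\g\in\cB)<1$. For $0\leq\tau<1$ put
\[
U(\tau,\z)=\sqrt{1-\tau}\;\Phi^{-1}\big(\mP(\z+\sqrt{1-\tau}\,\g\in\cB)\big).
\]
Among sets $A$ of a given Gaussian measure, $\|\mE\,\g{\bf 1}_A(\g)\|_2$ is largest for a half-space. This gives the known bound $\|\nabla U\|_2\leq1$ (cf.\ \cite{BL}). The backward heat equation for $\Phi(U/\sqrt{1-\tau})$ reads
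\begin{equation}\label{eq:pde}
\partial_\tau U+\frac12\Delta U=-\frac{U\,(1-\|\nabla U\|_2^2)}{2(1-\tau)} .
\end{equation}

We start with a single measure $\mu=\sum_{i=1}^l\mu_i\delta_{\x_i}$ and write $R_{ij}=\x_i^T\x_j$. Let $\chi$ be a mollification of $w\mapsto b\min(w,0)$ that vanishes on $[0,\infty)$ and has $0\leq\chi'\leq b$. Set
\[
F(w)=\log\sum_{i=1}^l\mu_ie^{P(\x_i)+\chi(w_i)},\qquad \omega_i=\mu_ie^{P(\x_i)+\chi(w_i)-F(w)} .
\]
Let $G_\tau$ be a matrix of independent Brownian motions with $G_1=G$, independent of $\h$ and $P$. Define
\[
U_i=U(\tau,G_\tau\x_i),\quad \e_i=\nabla U(\tau,G_\tau\x_i),\quad W_i=U_i+\sqrt{1-\tau}\,\h^T\x_i,\quad \psi(\tau)=\mE F(W).
\]
The covariation of $U_i$ and $U_j$ is $R_{ij}\e_i^T\e_j\,d\tau$. The first two derivatives of $F$ are bounded and $U$ grows at most linearly in $\z$, so It\^o's formula and (\ref{eq:pde}) give, for $\tau<1$,
\[
\psi'(\tau)=\mE\Bigg[\frac12\sum_{i,j}R_{ij}\,\e_i^T\e_j\,\partial_{ij}F-\sum_i\partial_iF\Bigg(\frac{W_i(1-\|\e_i\|_2^2)}{2(1-\tau)}+\frac{\|\e_i\|_2^2\,\h^T\x_i}{2\sqrt{1-\tau}}\Bigg)\Bigg].
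\]
We integrate the last term by parts in $\h$, on which $\e_i$ does not depend, and symmetrize in $i,j$. The result is $\psi'=\Omega_1+\Omega_2$, where
\[
\Omega_1=-\mE\sum_i\frac{W_i\,\partial_iF\,(1-\|\e_i\|_2^2)}{2(1-\tau)},\qquad
\Omega_2=-\frac14\,\mE\sum_{i\neq j}R_{ij}\,\partial_{ij}F\,\|\e_i-\e_j\|_2^2 .
\]

\noindent\underline{\textbf{\emph{Bounding}} $\Omega_1$.} The derivative $\partial_iF=\omega_i\chi'(W_i)$ is nonnegative and vanishes when $W_i\geq0$. Hence $\Omega_1\geq0$.

\vspace{.05in}
\noindent\underline{\textbf{\emph{Bounding}} $\Omega_2$.} For $i\neq j$ we have $\partial_{ij}F=-\omega_i\omega_j\chi'(W_i)\chi'(W_j)$. Therefore
\[
\Omega_2\geq-b^2\,\mE\sum_{i,j}\omega_i\omega_j\max(-R_{ij},0)\geq-2\epsilon b^2 .
\]
The last step is the positivity principle, applied conditionally on $W$, which is independent of $P$.

\vspace{.05in}
\noindent\underline{\textbf{\emph{The endpoints.}}} At $\tau=0$ we have $W_i\geq\h^T\x_i-t$. If $0<d<\dist(G\x_i,\cB)$, then for $\tau$ close to $1$
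\[
U_i\leq\sqrt{1-\tau}\;\Phi^{-1}\big(\mP(\|\g\|_2\geq d/\sqrt{1-\tau})\big)\longrightarrow-d .
\]
The function $F$ is monotone, depends only on the negative parts of its arguments, and is at most $F(0)$. Fatou's lemma thus gives $\limsup_{\tau\to1}\psi(\tau)\leq\mE F\big((-\dist(G\x_i,\cB))_i\big)$.

\subsection{Assembling the bound -- first level}

\begin{proposition}\label{prop:comp}
Let $0<p\leq1$ and $\epsilon>0$. For every model and every closed $\cB\subset\mR^m$ with $\mP(\g\in\cB)\geq\Phi(-t)$,
\[
\mE\cF\big(-b\,\dist(G\x,\cB)\big)\geq\mE\cF\big(b\min(\h^T\x-t,0)\big)-2\epsilon b^2-C_\epsilon .
\]
\end{proposition}
\begin{proof}
The case $\cB=\mR^m$ is trivial, and by (\ref{eq:finite}) we may take the model to be finite. For a single reference, integrate $\psi'\geq-2\epsilon b^2$ and use the endpoint estimates. By Jensen's inequality, the field $P$ raises $\mE F$ by an amount in $[0,C_\epsilon]$. It remains to let $\chi$ tend uniformly to $b\min(\cdot,0)$. This also settles $p=1$.

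For $p<1$, let $S,S_{\bx}$ be independent positive stable variables with $\mE e^{-uS}=e^{-u^p}$. For $Z_{\bx}>0$, the sum $\sum_{\bx}S_{\bx}Z_{\bx}$ has the law of $S(\sum_{\bx}Z_{\bx}^p)^{1/p}$. Hence
\[
\cF(\varphi)=\mE\log\int e^\varphi\,d\Big(\sum_{\bx}S_{\bx}\mu_{\bx}\Big)-\mE\log S ,
\]
and we apply the single reference case conditionally on $(S_{\bx})$.
\end{proof}

Let $V^*:\mR\to\mR$ be the nondecreasing function for which $V^*(g)$ has the law of $V(\g)$. It is $1$-Lipschitz by the Gaussian isoperimetric inequality. Put $v_n(t)=V^*(bt)/b$. This function depends on $\cY,s,\beta$, but not on the model.

\begin{theorem}\label{thm:lower}
Fix $0<p\leq1$ and consider a sequence of models with $b\to\infty$. Assume that $v_n$ and $\lambda_n$ converge pointwise to finite limits $v$ and $\lambda$, and that $\lambda$ is differentiable on $(0,1)$. Then
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\xi\ \geq\ \underline{\xi}\triangleq\sup_{t\in\mR}\ \inf_{0<\sigma<1}\big(v(t)-\sigma t+\lambda(\sigma)\big).
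\end{equation}
\end{theorem}
\begin{proof}
Fix $\sigma\in(0,1)$, and put $t=\lambda'(\sigma)$ and $y=\h^T\x/b-t$. With $\cB=\{V\geq V^*(bt)\}$ we have $V\geq V^*(bt)-\dist(\cdot,\cB)$. Proposition \ref{prop:comp}, used at the threshold $bt$, gives
\[
\liminf\xi\geq v(t)+A,\qquad A=\liminf b^{-2}\,\mE\cF\big(b^2\min(y,0)\big).
\]
Let $\epsilon>0$, and let $\delta>0$ be such that $\sigma\pm\delta\in(0,1)$. Separating the cases $|y|\leq\epsilon$, $y>\epsilon$, and $y<-\epsilon$, one finds
\[
\sigma y\leq\max\big\{\min(y,0)+2\epsilon,\ (\sigma+\delta)y-\delta\epsilon,\ (\sigma-\delta)y-\delta\epsilon\big\}.
\]
Multiply by $b^2$ and apply $\cF$. Since $p\leq1$, we have $\cF(\max_{j\leq3}\varphi_j)\leq\max_j\cF(\varphi_j)+p^{-1}\log3$. Each of the three values $\cF(\varphi_j)$ is $b$-Lipschitz in $\h$, and so has variance at most $b^2$. Taking expectations and limits yields
\[
\lambda(\sigma)-\sigma t\leq\max\Big\{A+2\epsilon,\ \max_{\pm}\big(\lambda(\sigma\pm\delta)-(\sigma\pm\delta)t\big)-\delta\epsilon\Big\}.
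\]
As $t=\lambda'(\sigma)$, the second entry is smaller than the left side when $\delta$ is small. Thus $A\geq\lambda(\sigma)-\sigma t$, and
\begin{equation}\label{eq:tangent}
\liminf\xi\geq J(\sigma)\triangleq v(\lambda'(\sigma))-\sigma\lambda'(\sigma)+\lambda(\sigma)\qquad\mbox{for all }\sigma\in(0,1).
\end{equation}

It remains to check that, for every real $t$, the infimum in (\ref{eq:lower}) is at most $\sup J$. This is clear when $t$ is a value of the continuous function $\lambda'$. If $t$ lies below all its values, monotonicity of $v$ gives $v(t)-\sigma t+\lambda(\sigma)\leq J(\sigma)+\sigma(\lambda'(\sigma)-t)$, and we let $\sigma\to0$. If $t$ lies above all its values, the Lipschitz property gives the bound $J(\sigma)+(1-\sigma)(t-\lambda'(\sigma))$, and we let $\sigma\to1$.
\end{proof}

\section{Twins -- $r$-th level}
\label{sec:rth}

We now show that the levels $r\geq2$ need not add anything to (\ref{eq:lower}). Call a model \emph{isotropic} if $L(\h)=\Lambda(\|\h\|_2)$ for some function $\Lambda$. Every rotation invariant model is isotropic. In this section $C$ denotes constants that depend only on $p$.

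\subsection{Derivatives of the nested operator}
\label{sec:nested}

We recall the standard diffusion representation of $\cN_\q$ (cf.\ \cite{AC,JT}). Let $F$ be smooth and $b$-Lipschitz with bounded second derivatives, and let $\theta(\tau)=\theta_k$ on $[\q_k,\q_{k-1})$ for $k\geq 2$. By the Cole--Hopf transformation, $\cN_\q[F]=F(0,0)$, where
\[
\partial_\tau F+\tfrac12\big(\Delta F+\theta(\tau)\|\nabla F\|_2^2\big)=0,\qquad F(\q_1,\cdot)=F .
\]
Each $F(\tau,\cdot)$ is $b$-Lipschitz. Let $H_\tau$ be the Brownian motion with drift $\theta(\tau)\nabla F(\tau,H_\tau)$ started at $0$, and write $H=H_{\q_1}$. Then $\nabla F(\tau,H_\tau)$ is a martingale, so $E(\tau)=\mE\|\nabla F(\tau,H_\tau)\|_2^2$ is nondecreasing. Differentiating the equation in a parameter and applying It\^o's formula gives, for $2\leq k\leq r$,
\begin{equation}\label{eq:derivs}
\begin{aligned}
\frac{d}{du}\cN_\q[F+u\dot F]\Big|_{u=0}&=\mE\dot F(H), &
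\frac{\partial\cN_\q}{\partial\q_1}&=\frac12\mE\Delta F(H)+\frac{\theta_2}2E(\q_1),\\
\frac{\partial\cN_\q}{\partial\theta_k}&=\frac12\int_{\q_k}^{\q_{k-1}}E(\tau)\,d\tau,\qquad &
\frac{\partial\cN_\q}{\partial\q_k}&=\frac{\theta_{k+1}-\theta_k}2E(\q_k).
\end{aligned}
\end{equation}
On the boundary of the ordered region, derivatives are understood to be given by these formulas. If all $|\m_k|\leq M$, the drift is bounded by $pMb$, so that
\begin{equation}\label{eq:H}
\mE\|H\|_2\leq\sqrt n+pMb .
\end{equation}
Interpolating linearly between two such functions $F$ and $\tilde F$, we obtain, uniformly in $r$,
\begin{equation}\label{eq:stable}
|F-\tilde F|\leq A+A'\|\cdot\|_2\quad\Longrightarrow\quad\big|\cN_\q[F]-\cN_\q[\tilde F]\big|\leq A+A'(\sqrt n+pMb).
\end{equation}

\subsection{Radial inequalities}

Let $\Gamma(\rho)=\log\mE e^{\rho x_1}$, where $x_1$ is a coordinate of a uniform point of $\mS^{n-1}$, and let $T=\Gamma'$. The function $e^{\Gamma(\|\h\|_2)}$ equals its own Laplacian, so $(\rho^{n-1}T)'=\rho^{n-1}(1-T^2)$. Since $T$ increases from $0$, integration gives $(1-T^2)\rho/n\leq T\leq\rho/n$. Substituting back, we find
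\begin{equation}\label{eq:Gamma}
T'(\rho)\leq\frac{T(\rho)}\rho\leq\frac1n,\qquad\Gamma(\rho)\geq\frac{\rho^2}{2n}-\frac{\rho^4}{4n^3}.
\end{equation}
For any model and any $p>0$, differentiating (\ref{eq:F}) gives
\begin{equation}\label{eq:lap}
\|\nabla L\|_2^2=\langle R\rangle_{\gamma_{21}},\qquad\Delta L=1-(1-p)\langle R\rangle_{\gamma_{22}}-p\langle R\rangle_{\gamma_{21}} .
\end{equation}
By Jensen's inequality, $\langle R\rangle_{\gamma_{21}}\leq\langle R\rangle_{\gamma_{22}}\leq1$.

For the rest of this section the model is isotropic and $p<1$. Then $\Lambda$ is convex and nondecreasing, and (\ref{eq:lap}) gives
\[
p(1-\Lambda'^2)\leq\rho^{1-n}(\rho^{n-1}\Lambda')'\leq1-\Lambda'^2 .
\]
The function $D=\rho^{n-1}(\Lambda'-T)$ satisfies $D(0)=0$ and $D'\leq-(\Lambda'+T)D$, so $D\leq0$. The same comparison applies to $T(p\rho)$, which satisfies the left inequality with equality. Hence
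\begin{equation}\label{eq:slopes}
T(p\rho)\leq\Lambda'(\rho)\leq T(\rho).
\end{equation}

\subsection{Random codes as references}
\label{sec:codes}

The two bounds in (\ref{eq:slopes}) are the slopes that a random code shows at large and at small fields. In between, the code is frozen and its free energy is linear in $\rho$. A suitably weighted code can therefore touch $\Lambda$ from below at any chosen point, and we let codes of different sizes touch it along a grid.

For $j=0,1,2,\dots$, put $\rho_j=j\sqrt n$ and $t_j=\Lambda'(\rho_j)$. By (\ref{eq:slopes}) there is $\rho_j^*\in[p\rho_j,\rho_j]$ with $T(\rho_j^*)=t_j$. Set
\[
I_j=\rho_j^*t_j-\Gamma(\rho_j^*)\geq0,\qquad N_j=\lfloor e^{I_j}\rfloor,\qquad A_j=\Lambda(\rho_j)-\rho_jt_j .
\]
A reference of the new model consists of an index $j$, chosen with probability $2^{-j-1}$, and independent uniform points $\x_1,\dots,\x_{N_j}$ of $\mS^{n-1}$. Its measure is $e^{A_j}\sum_i\delta_{\x_i}$. The new model is isotropic, and we mark its quantities with a tilde.

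We use two inequalities. First, if $Z_1,\dots,Z_{N_j}\geq0$ have the same law, with any dependence, then subadditivity and Jensen's inequality give
\begin{equation}\label{eq:moment}
\frac1p\log\mE\Big(\sum_iZ_i\Big)^p\leq\frac{I_j+\log\mE Z_1^\theta}\theta\qquad\mbox{for }p\leq\theta\leq1 .
\end{equation}
Second,
\begin{equation}\label{eq:key}
A_j+\min_{p\leq\theta\leq1}\frac{I_j+\Gamma(\theta\rho)}\theta\leq\Lambda(\rho)\qquad\mbox{for all }\rho\geq0 .
\end{equation}
To prove (\ref{eq:key}), note that $A_j+\rho t_j\leq\Lambda(\rho)$ by convexity, and distinguish three cases.
\begin{itemize}
\item If $\rho_j^*<\rho<\rho_j^*/p$, the choice $\theta=\rho_j^*/\rho$ gives exactly $A_j+\rho t_j$.
\item If $\rho\leq\rho_j^*$, take $\theta=1$. By (\ref{eq:slopes}), $\Lambda(\rho)-\Gamma(\rho)\geq\Lambda(\rho_j^*)-\Gamma(\rho_j^*)\geq A_j+I_j$.
\item If $\rho\geq\rho_j^*/p$, take $\theta=p$. By (\ref{eq:slopes}), $\Lambda(\rho)-\Gamma(p\rho)/p\geq\Lambda(\rho_j^*/p)-\Gamma(\rho_j^*)/p\geq A_j+I_j/p$.
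\end{itemize}

\noindent\underline{\textbf{\emph{The dual of the new model.}}} Together, (\ref{eq:moment}) and (\ref{eq:key}) give $\tilde\Lambda\leq\Lambda$. In particular $\tilde{\cF}(0)$ is finite. For the opposite direction, tilt the law of $x_1$ by $e^{\rho_j^*x_1}$. The tilted mean is $t_j$ and the tilted variance is $T'(\rho_j^*)\leq1/n$. Chebyshev's inequality then gives
\[
\mP\big(x_1\geq t_j-2/\sqrt n\big)\geq\tfrac34e^{-I_j-2j} .
\]
Since $N_j\geq e^{I_j}/2$, with probability at least $\frac3{16}e^{-2j}$ some code point has a first coordinate this large. It follows that $\tilde\Lambda(\rho_j)\geq\Lambda(\rho_j)-C(1+j)$. For $\rho_j\leq\rho<\rho_{j+1}$ we have $\tilde\Lambda(\rho)\geq\tilde\Lambda(\rho_j)$, and $\Lambda(\rho)\leq\Lambda(\rho_j)+\rho/\sqrt n$ by (\ref{eq:Gamma}) and (\ref{eq:slopes}). Thus
\begin{equation}\label{eq:close}
0\leq\Lambda(\rho)-\tilde\Lambda(\rho)\leq C\big(1+\rho/\sqrt n\big)\qquad\mbox{for all }\rho\geq0 .
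\end{equation}

\noindent\underline{\textbf{\emph{The primal of the new model.}}} Let $b\geq1$, and define from the original model
\[
\underline{\xi}_n=\sup_{t\in\mR}\ \min_{0\leq\sigma\leq1}\big(v_n(t)-\sigma t+\lambda_n(\sigma)\big).
\]
From $0\leq\Lambda'(\rho)\leq\rho/n$ we get $0\leq\lambda_n'\leq1$ on $[0,1]$. Let $\Sigma$ be the uniform grid in $[0,1]$ with spacing $1/\lceil b\rceil$. In the definition of $\underline{\xi}_n$, take $t=w/b$ and round the minimizing $\sigma$ up if $w\geq0$ and down if $w<0$. This gives, for every real $w$,
\begin{equation}\label{eq:env}
bV^*(w)\leq b^2\underline{\xi}_n+b+\max_{\sigma\in\Sigma}\big(b\sigma w-b^2\lambda_n(\sigma)\big).
\end{equation}
Each $G\x_i$ is standard normal. On an enlarged probability space we can therefore write $V(G\x_i)=V^*(g_i)$, where the $g_i$ are standard normal but dependent. Applying (\ref{eq:moment}), then (\ref{eq:Gamma}), and then (\ref{eq:key}) at $\rho=b\sigma\sqrt n$, we obtain
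\[
A_j+\frac1p\log\mE\Big(\sum_ie^{b\sigma g_i}\Big)^p\leq\Lambda(b\sigma\sqrt n)+\frac{b^4}{4n}\leq b^2\lambda_n(\sigma)+\sqrt2\,b+\frac{b^4}{4n}.
\]
The last step uses $\Lambda'\leq1$ and $\mE(\|\h\|_2-\sqrt n)^2\leq2$. Now move $\mE_G$ inside the logarithm in (\ref{eq:primal}), insert (\ref{eq:env}), and use the subadditivity of $w\mapsto w^p$ over $\Sigma$. The result is
\begin{equation}\label{eq:twinprimal}
b^2\tilde\xi\leq b^2\underline{\xi}_n+\frac{b^4}{4n}+(1+\sqrt2)\,b+\frac{\log|\Sigma|}p .
\end{equation}

\subsection{Assembling the twin -- $r$-th level}

\begin{theorem}\label{thm:twin}
Let $0<p<1$ and $b\geq1$, and let $\cY$ and $s\neq0$ be arbitrary. For every isotropic model there is a finite model in the same dimension such that
\[
\big|\cD_r(\p,\q,\m)-\tilde{\cD}_r(\p,\q,\m)\big|\leq C\Big(\frac1b+\frac M{\sqrt n}\Big)
\]
for all $M,r,\p,\q$ and all $|\m_2|,\dots,|\m_r|\leq M$, while
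\[
\tilde\xi\leq\underline{\xi}_n+\frac{b^2}{4n}+\frac Cb .
\]
The constant $C$ depends only on $p$.
\end{theorem}
\begin{proof}
Take the model of Section \ref{sec:codes} and make it finite through (\ref{eq:finite}), with $\delta=1/(\sqrt n+\sqrt m)$. This changes $\tilde L(\h)$ by at most $1+\|\h\|_2/\sqrt n$. Since $\mE\|G\|_{\rm op}\leq\sqrt n+\sqrt m$, it changes $b^2\tilde\xi$ by at most $1+b$. The first claim now follows from (\ref{eq:close}) and (\ref{eq:stable}), and the second from (\ref{eq:twinprimal}).
\end{proof}

\begin{corollary}\label{cor:opt}
Let $0<p<1$, and consider isotropic models that satisfy the assumptions of Theorem \ref{thm:lower}, with $b^2/n\to\varrho<\infty$. Every twin has $\liminf\tilde\xi\geq\underline{\xi}$, and some finite twin has $\limsup\tilde\xi\leq\underline{\xi}+\varrho/4$. If $\varrho=0$, then $\underline{\xi}$ is the smallest limiting primal among all twins.
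\end{corollary}
\begin{proof}
Twins share $\lambda$ and $v$, so Theorem \ref{thm:lower} applies to each of them. The functions $v_n$ and $\lambda_n$ are nondecreasing and $1$-Lipschitz. Hence the suprema over $t$ may be restricted to $[0,1]$, where the convergence is uniform. It follows that $\underline{\xi}_n\to\underline{\xi}$, and Theorem \ref{thm:twin} completes the proof.
\end{proof}

\section{Stationarization under linear coupling}
\label{sec:stat}

Fix $p>0$ with $p\neq1$, and fix $a\in(0,1)$, $s\neq0$, $\beta_0>0$, and $M$. In the \emph{linear model}, $\cX=\bar{\cX}$ is either the cube $\{\pm1/\sqrt n\}^n$ or the sphere $\mS^{n-1}$, and $\pi$ is the uniform probability measure. The probability measure $\mu_{\bx}$ has density proportional to $e^{\kappa\bx^T\x}$ with respect to $\pi$, where $\kappa$ is chosen so that its mean is $\sqrt a\,\bx$. Up to a constant, $f_{\bx}(\x)$ is thus a multiple of $\bx^T\x$. We take $\cY=\{\pm1/\sqrt m\}^m$ and $\beta=\beta_0\sqrt m$ with $m\leq n$, so that
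\[
e^{bV(\z)}=\prod_{j=1}^m\cosh(\beta_0\z_j)^s,\qquad b^2=s^2\beta_0^2m .
\]
Write $c=1-(1-p)a$ and $\eta=(m/n)^{1/4}$. Constants in this section may depend on the fixed parameters, but not on $m$, $n$, or $r$.

\subsection{A strict scalar inequality}

For $0<u\leq1$ and real $\theta$, set
\[
\ell_u(z)=\log\mE\cosh\big(\beta_0(z+\sqrt{1-u}\,g')\big)^s,\qquad K(u,\theta)=\frac{\log\mE e^{\theta\ell_u(\sqrt u\,g)}}{s^2\beta_0^2\,\theta},
\]
with $K$ extended by continuity to $\theta=0$. Let $Q(u,\theta)$ be the mean of $(\ell_u')^2/(s\beta_0)^2$ under the law $N(0,u)$ tilted by $e^{\theta\ell_u}$. Then
\begin{equation}\label{eq:lsi}
\partial_uK=\frac{\theta-1}2\,Q,\qquad\partial_\theta K<\frac u2\,Q .
\end{equation}
The identity follows from the heat equation and $\partial_u\ell_u=-\frac12(\ell_u''+\ell_u'^2)$. For $\theta\neq0$, the quantity $(s\beta_0\theta)^2\partial_\theta K$ is the relative entropy of the tilted law with respect to $N(0,u)$. The inequality is then the Gaussian logarithmic Sobolev inequality \cite{Gross}, in which equality holds only if the logarithm of the density is affine \cite{Carlen}. For $\theta=0$ it is the Gaussian Poincar\'e inequality, whose equality cases are again affine. Since $\ell_u$ is even and unbounded, it is not affine.

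Now define
\begin{equation}\label{eq:cK}
\cK(u)=K\Big(u,1-\frac{1-c}u\Big),\qquad\mbox{so that}\qquad\cK'(u)=\frac{1-c}{u^2}\Big(\partial_\theta K-\frac u2Q\Big).
\end{equation}
Note that $\cK(a)=K(a,p)$. If $p<1$, then $0<1-c<a$ and $\cK$ is strictly decreasing, so that
\begin{equation}\label{eq:order}
\cK(1)<\cK(a)<\cK(1-c).
\end{equation}

\subsection{Computing the primal}

Under $\mu_{\bx}$ we have $\mE e^{\h^T(\x-\sqrt a\bx)}\leq e^{\|\h\|_2^2/(2n)}$ for every fixed $\h$. On the cube this is Hoeffding's lemma. On the sphere it holds because, by (\ref{eq:Gamma}), the Hessian of $\Gamma(\|\cdot\|_2)$ is at most $I/n$. The same bound holds for the uniform measure, which is the case $a=0$. For two configurations with a common reference,
\[
R-a=(\x')^T(\x-\sqrt a\,\bx)+\sqrt a\,\bx^T(\x'-\sqrt a\,\bx).
\]
Hence, when $\varphi=0$, both $\gamma_{22}(|R-a|>\epsilon)$ and $\gamma_{21}(|R|>\epsilon)$ are at most $2e^{-n\epsilon^2/4}$. A bounded $\varphi$ multiplies these two laws by densities that are at most $e^{4(1+p)\|\varphi\|_\infty}$. Integrating the tails gives
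\begin{equation}\label{eq:conc}
\langle|R-a|\rangle_{\gamma_{22}}+\langle|R|\rangle_{\gamma_{21}}\leq C\sqrt{(1+\|\varphi\|_\infty)/n}.
\end{equation}

Adjoin a standard normal vector $\u\in\mR^m$ to the reference and an independent one $\hat{\u}$ to the configuration. In this enlarged model consider
\[
\Xi(\tau)=b^{-2}\,\mE_G\cF\big(bV(\z)\big),\qquad\z=\sqrt\tau\,G\x+\sqrt{1-\tau}\,\big(\sqrt a\,\u+\sqrt{1-a}\,\hat{\u}\big).
\]
This is essentially the interpolation of \cite{S} with $r=2$ and $\m_2=1$. It has $\Xi(0)=K(a,p)$ and $\Xi(1)=\xi$. For two configurations let $R_V=\nabla V(\z)^T\nabla V(\z')\in[-1,1]$, and let $\Theta=\langle\Delta V/b+\|\nabla V\|_2^2\rangle$. Gaussian integration by parts in $G$, $\u$, and $\hat{\u}$ contributes to $2\Xi'(\tau)$, respectively,
\[
\mE\big[\Theta+(p-1)\langle RR_V\rangle_{\gamma_{22}}-p\langle RR_V\rangle_{\gamma_{21}}\big],\qquad-a\,\mE\big[\Theta+(p-1)\langle R_V\rangle_{\gamma_{22}}\big],\qquad-(1-a)\,\mE\Theta .
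\]
Their sum is $\mE\big[(p-1)\langle(R-a)R_V\rangle_{\gamma_{22}}-p\langle RR_V\rangle_{\gamma_{21}}\big]$. Deleting $\sqrt\tau\,G\x$ from $\z$ changes $bV(\z)$ by at most $b\|G\|_{\rm op}$, and after the deletion the pair $(\x,\x')$ has its untilted laws. So (\ref{eq:conc}) applies with $b\|G\|_{\rm op}$ in place of $\|\varphi\|_\infty$, and we conclude that
\begin{equation}\label{eq:value}
\xi=\cK(a)+O(\eta).
\end{equation}

\subsection{Solving the stationarity system}

At the decoupled end of the interpolating path, the complete frame of \cite{S} requires
\begin{equation}\label{eq:system}
\frac{\partial\cD_r}{\partial\p_k}=\frac{\partial\cD_r}{\partial\q_k}=0\quad(1\leq k\leq r),\qquad\frac{\partial\cD_r}{\partial\m_k}=0\quad(2\leq k\leq r).
\end{equation}
Suppose that all $|\m_k|\leq M$, and apply Section \ref{sec:nested} to $F=L(b\,\cdot)$. By (\ref{eq:lap}), (\ref{eq:conc}), and (\ref{eq:H}),
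\[
b^{-2}\,\mE\Delta F(H)=c+O(\eta),\qquad0\leq b^{-2}E(\tau)\leq b^{-2}E(\q_1)\leq C_0\eta .
\]
By (\ref{eq:derivs}), setting all of $\theta_2,\dots,\theta_r$ to zero changes $b^{-2}\cN_\q[F]$ by $O(\eta)$. The resulting function of $\q_1$ vanishes at $0$ and has derivative $c/2+O(\eta)$. Hence
\begin{equation}\label{eq:xpart}
b^{-2}\cN_\q[L(b\,\cdot)]=c\,\q_1/2+O(\eta).
\end{equation}
The same formulas give, for $2\leq k\leq r$ and some $\epsilon_k\in[0,C_0\eta]$,
\begin{equation}\label{eq:qeq}
2\frac{\partial\cD_r}{\partial\q_1}=(1-\theta_2)\p_1-(1-c)+O(\eta),\qquad2\frac{\partial\cD_r}{\partial\q_k}=(\theta_k-\theta_{k+1})(\p_k-\epsilon_k).
\end{equation}

\begin{theorem}\label{thm:stat}
Consider the linear model on the cube or on the sphere, with $p\neq1$, $a$, $s$, $\beta_0$, and $M$ fixed. For every $\epsilon>0$ there is $\alpha_0>0$ such that the following statements hold for all $m\leq\alpha_0n$ and all $r\geq1$.
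\begin{enumerate}
\item[(i)] $|\xi-\cK(a)|\leq\epsilon$.
\item[(ii)] If $p>1$, the system (\ref{eq:system}) has no solution with $|\m_2|,\dots,|\m_r|\leq M$.
\item[(iii)] If $p<1$, every such solution has $|\cD_r-\cK(1-c)|\leq\epsilon$, where $\cK(1-c)>\cK(a)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is (\ref{eq:value}). For (ii) and (iii), take any sequence of solutions with $m/n\to0$, allowing $r$ to vary. It suffices to show that $p<1$ and that $\cD_r\to\cK(1-c)$ along a subsequence.

Since $c\neq1$, the first equation in (\ref{eq:qeq}) keeps $\p_1$ away from zero. Let $j\in\{1,\dots,r\}$ be the last index with $\p_j>C_0\eta$. The other equations in (\ref{eq:qeq}) force
\[
\theta_2=\theta_3=\dots=\theta_{j+1}.
\]
Pass to a subsequence on which $(\p_1,\q_1,\theta_2)\to(u,q,\theta)$. Then $(1-\theta)u=1-c$, so $u>0$ and $\theta\neq1$.

The second term of (\ref{eq:dual}) factors over coordinates and equals the scalar quantity $Y=(s\beta_0)^{-2}\cN_\p[\ell_{\p_1}]$. Its exponent $\theta(\tau)$ is constant on $[\p_{j+1},\p_1)$ and bounded on $[0,\p_{j+1})$, and $\p_{j+1}\to0$. Compare it with the problem in which the exponent is $\theta_2$ throughout. The two diffusions have uniformly bounded drifts, and these drifts differ only on $[0,\p_{j+1})$. By Girsanov's theorem, their laws approach each other in total variation. Formulas (\ref{eq:derivs}), together with $\partial_u\ell_u=-\frac12(\ell_u''+\ell_u'^2)$, therefore give
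\[
Y\to K(u,\theta),\qquad\frac{\partial Y}{\partial\p_1}\to\frac{\theta-1}2Q(u,\theta),\qquad\sum_{k=2}^{j+1}\frac{\partial Y}{\partial\theta_k}\to\partial_\theta K(u,\theta),
\]
where the last limit is needed only when $j<r$. The last term of (\ref{eq:dual}) equals
\begin{equation}\label{eq:poly}
\frac12\p_1\q_1-\frac12\sum_{k=2}^{r+1}\theta_k(\p_{k-1}\q_{k-1}-\p_k\q_k).
\end{equation}
In the limit, the $\p_1$-equation thus reads $(1-\theta)(q-Q)=0$, so that $q=Q(u,\theta)$.

Suppose that $j<r$ infinitely often. Then $\theta_2,\dots,\theta_{j+1}$ are free variables, and the sum of their equations gives $\partial_\theta K=uq/2=uQ/2$. This contradicts (\ref{eq:lsi}). Hence $j=r$ eventually, so $\theta=\theta_{r+1}=0$ and $u=1-c=(1-p)a$. As $u>0$, this requires $p<1$. Finally, (\ref{eq:xpart}) and (\ref{eq:poly}) give
\[
\cD_r\to\frac{cq}2+K(1-c,0)-\frac q2+\frac{(1-c)q}2=\cK(1-c),
\]
which exceeds $\cK(a)$ by (\ref{eq:order}).
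\end{proof}

The dual does take the correct value. For $r=2$, $\m_2=1$, $\p_1=a$, and $\p_2=0$, formula (\ref{eq:xpart}) gives $\cD_2=\cK(a)+O(\eta)$. What fails at this point is stationarity in $\m_2$. One might hope to repair the theory by choosing $\m$ in some other way. For $p<1$, the next theorem excludes every repair that uses only the limiting dual.

\begin{theorem}\label{thm:interval}
Consider the linear model with $0<p<1$ and $m\to\infty$.
\begin{enumerate}
\item[(i)] Let $m/n\to0$, on the cube or on the sphere. Every number in the nondegenerate interval $[\cK(1),\cK(a)]$ is the limiting primal of a twin. Every twin has $\liminf\tilde\xi\geq\cK(1)$.
\item[(ii)] Let $m/n\to\alpha\in(0,1)$, on the sphere. There is a finite twin with
\[
\liminf(\xi-\tilde\xi)\geq\cK(a)-\cK(1)-C\alpha^{1/4},
\]
and the right side is positive for all sufficiently small $\alpha$.
\end{enumerate}
\end{theorem}
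\begin{proof}
The value $\cK(a)$ is attained by the model itself. Let $a<u\leq1$ and $\theta=1-(1-c)/u$, so that $p<\theta<1$. Denote by $\mu^u_{\bx}$ and $\cF^{u,\theta}$ the measures and the functional of the linear model with $(u,\theta)$ in place of $(a,p)$, where $\mu^1_{\bx}=\delta_{\bx}$. Let a reference be a Poisson process $\{(w_i,\bx_i)\}$ with intensity $w^{-1-\theta}dw\otimes\pi$, and let its measure be $\sum_iw_i\mu^u_{\bx_i}$. The integral of $e^\varphi$ against this measure has the law of $Se^{\cF^{u,\theta}(\varphi)}$, where $S$ is a positive $\theta$-stable variable that does not depend on $\varphi$. Since $p<\theta$, we have $\mE S^p<\infty$. After the measures are multiplied by a constant, the functional (\ref{eq:F}) of this model, with exponent $p$, is exactly $\cF^{u,\theta}$.

The proofs of (\ref{eq:value}) and (\ref{eq:xpart}) apply to $\cF^{u,\theta}$, also when $u=1$. The constant $c$ is unchanged, because $(1-\theta)u=(1-p)a$. When $m/n\to0$, the new model is therefore a twin, and its primal tends to $K(u,\theta)=\cK(u)$.

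We next evaluate the lower bound. The functions $v_n$ are $1$-Lipschitz and $v_n(0)$ is bounded, so we may work along subsequences on which $v_n\to v$. By (\ref{eq:xpart}), $\lambda_n(\sigma)=c\sigma^2/2+O(\eta)$. Since $v$ is nondecreasing and $1$-Lipschitz, both suprema below may be restricted to $t\in[0,c]$, where their arguments agree. Laplace's method then gives
\[
\sup_t\inf_{0<\sigma<1}\Big(v(t)-\sigma t+\frac{c\sigma^2}2\Big)=\sup_t\Big(v(t)-\frac{t^2}{2c}\Big)=\lim\frac{\log\mE e^{cbV^*(g)}}{cb^2}=K(1,c)=\cK(1).
\]
Theorem \ref{thm:lower} now completes (i). In the setting of (ii) the same computation gives $\limsup\underline{\xi}_n\leq\cK(1)+C\alpha^{1/4}$. The spherical model is isotropic, so Theorem \ref{thm:twin} and (\ref{eq:value}) complete the proof.
\end{proof}

For constraint satisfaction problems, where $V\leq0$, the worst case ambiguity is an exact constant.

\begin{corollary}\label{cor:factor}
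Assume the setup of Corollary \ref{cor:opt} with $\varrho=0$, $\cF(0)=0$, $s<0$, and $\cY=-\cY$. Let $\xi_0=\lim b^{-2}\log\mE e^{bV(\g)}\leq0$ be the annealed value. Then every twin satisfies
\[
\xi_0/p\leq\liminf\tilde\xi\leq\limsup\tilde\xi\leq\xi_0 .
\]
The limiting primals of two twins thus differ by a factor of at most $1/p$. No smaller factor is valid throughout this class.
\end{corollary}
\begin{proof}
Here $v\leq0$, and $\xi_0=\sup_t(v(t)-t^2/2)$ by Laplace's method. Every twin has $\tilde{\cF}(0)=o(b^2)$, so the upper bound is Jensen's inequality. By (\ref{eq:slopes}) we have $\Lambda(\rho)\geq\Gamma(p\rho)/p$, and (\ref{eq:Gamma}) then gives $\lambda(\sigma)\geq p\sigma^2/2$. Hence $\underline{\xi}\geq\sup_t(v(t)-t^2/(2p))\geq\xi_0/p$.

For sharpness, take the spherical linear model with $s=-1$ and $1\ll m\ll n$, along a subsequence on which $v_n$ converges. By Theorem \ref{thm:interval}, both $\cK(a)$ and $\cK(1)$ are limiting primals of twins. Now let $\beta_0\to\infty$. Rescaling the integration variable by $\beta_0$ shows that $\beta_0\,\mE\cosh(\beta_0g)^{-c}$ has a finite positive limit. It also shows that $\beta_0e^{\ell_a(z)}$ is uniformly bounded and has a positive pointwise limit. Therefore
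\[
\beta_0^2\,\cK(1)=-c^{-1}\log\beta_0+O(1),\qquad\beta_0^2\,\cK(a)=-\log\beta_0+O(1).
\]
The ratio tends to $1/c$, and $c\to p$ as $a\to1$.
\end{proof}

\section{Conclusion}

The reference sum changes what a lifted dual can determine. For $0<p<1$, two models can have asymptotically the same dual on every level and different free energies. For isotropic models with a differentiable first level limit and $1\ll b^2\ll n$, the best lower bound that the limiting dual supports is (\ref{eq:lower}), and one level already gives it. For linear coupling with binary $\cY$ at small constraint density, the complete frame has no bounded solution with the correct value for any fixed $p\neq1$.

None of this contradicts the conditional statements of \cite{S}. It shows that their hypotheses cannot be dropped. Our results do not cover the limit $p\to\infty$ near capacity that is used in \cite{Sabp}. They also do not cover enlarged duals that place further lifting levels inside the reference sum, and such duals may well separate our twins. Two questions remain open. One is whether $\cK(a)$ is the largest limiting primal among the twins in Theorem \ref{thm:interval}(i). The other is what the optimal bound is when $b^2/n$ does not vanish, where Corollary \ref{cor:opt} leaves a gap of $\varrho/4$.

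\end{document}
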